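# Algorithms for the Multi-Step Loading of Recursive Neural Nets: Within 6p of Optimal for p Patterns, and Optimal When p Is Small

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to store $p$ prescribed bipolar strings in a recursive (Hopfield) net of $n$ neurons so that the multi-step radius of attraction is as large as possible. Updates are synchronous, and there are no hidden neurons or thresholds. The weights may be asymmetric and may include self-connections. Chandru, Dattasharma, Keerthi, Sancheti and Vinay [4] maximize the one-step radius in polynomial time and use it as a substitute for the multi-step radius. Let $D$ be the least Hamming distance among the patterns and their negatives, so that no net has radius above $\rho=\lfloor (D-1)/2\rfloor$. We obtain the following.

- A deterministic polynomial time algorithm that, for arbitrary patterns, attains radius at least $\rho-6p$, at least $\lfloor(1-32p/n)D/2\rfloor$, and at least the one-step optimum. It is optimal when $D\le n/(32p)$.
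- A proof that the optimum is exactly $\rho$ for every pattern set with $n\ge c_0p^9$, where $c_0$ is an absolute constant. In this range a randomized polynomial time algorithm finds an optimal net with probability at least $0.99$.
- A set of four patterns whose one-step optimum is $0$ and whose multi-step optimum is $n/6-O(1)$.

Within the stated radii, our nets converge in at most six steps.

## 1 Introduction.

A recursive neural net with weight matrix $W$ moves from a state $z\in\{-1,1\}^n$ to the state $sgn(Wz)$. We are given patterns $y^1,\dots,y^p$. The net has *$t$-step radius* at least $k$ if every pattern is a fixed point and every state within Hamming distance $k$ of a pattern reaches it in at most $t$ steps. As in [4], signs must be strict, so a zero potential counts as a failure. The *radius of attraction* is defined in the same way, with no limit on $t$.

(Multi-Step Loading) *Given $y^1,\dots,y^p$, find a weight matrix with the largest radius of attraction.*

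Write $R$ for this optimum and $R_t$ for the $t$-step optimum. A net treats $z$ and $-z$ alike, so we assume that no two patterns are equal or opposite. We also assume $p\ge2$, since $W=yy^T$ is optimal for a single pattern $y$. Put $\mathcal Y=\{\pm y^1,\dots,\pm y^p\}$, and let $D\le n/2$ be the least distance between two members of $\mathcal Y$. Basins are disjoint, and therefore

$$R_1\le R_6\le R\le\rho=\lfloor (D-1)/2\rfloor .$$

The main theorem of [4] (Theorem 2.1, credited there to [5]) constructs a net attaining $R_1$ in polynomial time. That paper concentrates on one step because even the two-step radius of a given net is $\mathcal{NP}$-hard to evaluate [6]. We avoid evaluation by comparing our nets directly with $\rho$. Theorem 4.1 keeps the guarantee $R_1$ and comes within $6p$ of $R$ on every input. Theorem 5.1 uses randomization to attain $R$ itself when $n\ge c_0p^9$.

Komlós and Paturi [9] proved that the Hebbian rule has radius $0.024n$ for fewer than $n/(4\log n)$ random patterns. Hillar and Tran [7] obtained strong error correction for a special family of patterns built from cliques. The projection rule [13], margin maximization [10] and the recent gradient method of Ruz [14] accept prescribed patterns, but come with no guarantee relative to $R$. We know of no earlier guarantee of this kind for arbitrary patterns. The Hamming net [11] decodes arbitrary patterns by using an extra neuron to measure the overlap with each one. We borrow that idea, and our main task is to carry it out with no extra neurons.

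## 2 Direct attraction can be a poor proxy.

LEMMA 2.1. *Fix a neuron $i$ and let $\varepsilon=\max_{j\ne i}\left|\frac1p\sum_\mu y^\mu_iy^\mu_j\right|$. Then $R_1\le2\varepsilon n$.*

*Proof.* Let $w$ be row $i$ of a net with one-step radius $k\ge1$. For a pattern $y$, put $s_j=y_iw_jy_j$ and $S=\sum_js_j>0$. Then $S$ exceeds twice the sum of any $k$ or fewer of the $s_j$. In particular $S>2w_i$. The positive $s_j$ add up to at least $\|w\|_1/2$, so taking the largest of them gives $S>k\|w\|_1/n$.

The average $\bar S$ over the patterns satisfies $\bar S\le w_i+\varepsilon\|w\|_1<\bar S/2+\varepsilon\|w\|_1$. Hence $k\|w\|_1/n<\bar S<2\varepsilon\|w\|_1$. ∎

*Example 1.* Let $n=3\ell+1$. For $a,b\in\{-1,1\}$, take the pattern made of $\ell$ copies of $1$, $\ell$ copies of $a$, $\ell$ copies of $b$, and the single bit $ab$. The last neuron has $\varepsilon=0$, so $R_1=0$. Thus the identity matrix, which corrects nothing, is an optimal solution of the one-step problem. But $D=\ell+1$, and Theorem 4.1 gives radius at least $\lfloor\ell/2\rfloor-24$.

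*Example 2.* Take $p=\lfloor n/100\rfloor$ uniformly random patterns. By Hoeffding's inequality, with high probability $\varepsilon=O(\sqrt{(\log n)/n})$ and $D=n/2-O(\sqrt{n\log n})$. So $R_1=O(\sqrt{n\log n})$, while Theorem 4.1 gives radius at least $0.19n-o(n)$.

## 3 Three devices for building rows.

A *form* is a homogeneous linear function of the state with rational coefficients. A form *on* a set $I$ of neurons depends only on the restriction $z_I$. The *column* of neuron $j$ is $(y^1_j,\dots,y^p_j)$. If it lies in the span of the columns of $I$, then some form on $I$ takes the value $y_j$ at every $y\in\mathcal Y$. A neuron *holds* in a step if its state does not change.

The first device is the standard encoding of a decision list by rapidly decreasing weights.

LEMMA 3.1. *Given forms $F_1,\dots,F_r$, one can compute in polynomial time an integer form $\langle F_1,\dots,F_r\rangle$ whose sign at each bipolar $z$ is that of the first nonzero $F_s(z)$. It is zero if all the $F_s(z)$ are zero.*

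*Proof.* Clear denominators, and let $H$ be an integer bound on the $\ell_1$ norms of the forms. Take $\sum_s(H+1)^{r-s}F_s$. The terms after the $s$-th contribute at most $(H+1)^{r-s}-1$ in absolute value. ∎

We specify each row of $W$ by such a list. The list for neuron $i$ is always understood to end with $z_i$, so no potential is ever zero.

The second device makes some neuron move at every state outside a prescribed set.

LEMMA 3.2. *Let $Z=-Z$ be a nonempty set of at most $2s$ bipolar vectors on $I$, and let $P\subseteq I$ have at least $2s-1$ elements. One can compute in polynomial time forms $N_d$ on $I$, for $d\in P$, that are nonzero on bipolar vectors and satisfy*

$$z\in Z\iff sgn\,N_d(z)=z_d\ \text{ for all } d\in P .$$

*Proof.* Let $C'\subseteq C$ be nonempty subcubes, with $z_d$ equal to a constant $\sigma$ on $C$. Let $e(z)$ and $e'(z)$ count the coordinates at which $z$ violates the equations of $C$ and of $C'$. The affine function $1-2e'+2|I|e$ takes odd values and is negative exactly on $C\setminus C'$. Replace its constant term $c$ by $c\sigma z_d$, and multiply the result by $\sigma$. This gives a form whose sign differs from $z_d$ exactly on $\pm(C\setminus C')$. When we use it as $N_d$, we say that $d$ *covers* $C\setminus C'$.

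We maintain disjoint subcubes, called cells. Each cell meets $Z$ and has its own *owner*, a neuron of $P$ that is constant on it. Start with one cell $\{z_{d_0}=1\}$, owned by some $d_0\in P$. It contains at most $s$ points of $Z$. While some cell $C$ contains two or more points of $Z$, take two unused neurons $d',d''\in P$ and proceed as follows.

(i) If these points disagree at $d'$ or $d''$, split $C$ at that neuron. Give one half to that neuron and the other to the old owner.

(ii) Otherwise let $C'\subseteq C$ be the subcube on which $d'$ and $d''$ take their common values. The old owner covers $C\setminus C'$ and retires. Split $C'$ at any coordinate where the points disagree, and give the halves to $d'$ and $d''$.

Each round adds one cell. So there are at most $s-1$ rounds, and $2s-1$ neurons suffice. At the end every cell contains one point of $Z$, and its owner covers the rest of the cell. Unused neurons get $N_d=z_d$. The covered sets make up $\{z_{d_0}=1\}\setminus Z$, and symmetry gives the other half of the cube. ∎

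The third device is a state that a single form separates from all the balls. It uses the rounding argument of Beck and Fiala [3].

LEMMA 3.3. *Suppose $0\le 2k<|X|-p$. One can compute in polynomial time a vector $u\in\{-1,1\}^X$ and a form $\lambda$ on $X$ such that $\lambda$ vanishes on $\mathcal Y$, $\lambda(u)=1$, and $|\lambda(z)|<1$ whenever $d(z_X,y_X)\le k$ for some $y\in\mathcal Y$.*

*Proof.* Find a vertex $v$ of the polytope $\{v\in[-1,1]^X: v\cdot y^\mu_X=0\ \forall\mu\}$. At least $|X|-p$ of its entries are $\pm1$. Let $u$ be its sign vector, with zeros replaced by $1$, and put $\lambda(z)=v\cdot z_X/\|v\|_1$. If $d(z_X,y_X)\le k$, then $|v\cdot z_X|=|v\cdot(z_X-y_X)|\le2k<\|v\|_1$. ∎

## 4 Loading to within 6p of the optimum is in $\mathcal P$.

We give up the information carried by $12p$ neurons and use them as a workspace. These neurons start in arbitrary states, and they must finish at their prescribed values like all the others.

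LEMMA 4.1. *Let $Q$ be any set of $12p$ neurons whose complement $X$ has at least $2p$ elements. Let $k\ge0$ be an integer such that distinct members of $\mathcal Y$ differ in more than $2k$ positions of $X$. One can construct in polynomial time a net that fixes each $y\in\mathcal Y$ and takes every $z$ with $d(z_X,y_X)\le k$ to $y$ in at most six steps.*

The next two subsections prove this lemma. In outline, errors raise a flag. The net then records which ball it is in and, in the same step, sends $X$ to $\pm u$. Only from there, outside all the balls, does it write the answer. A corrupted input therefore cannot pass for a finished computation.

### 4.1 The rows

On $X$, the pattern $y^1$ is within distance $|X|/2$ of $y^2$ or of $-y^2$. So $2k<|X|/2\le|X|-p$, and Lemma 3.3 supplies $u$ and $\lambda$. Put $\theta=|X|-2k-1>0$. Then $y_X\cdot z_X>\theta$ if $d(z_X,y_X)\le k$, and $y_X\cdot z_X<\theta$ otherwise. We divide $Q$ into three parts.

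*The detector $T=V\cup P$.* Let $V$ consist of $p$ neurons of $Q$ whose columns span those of $Q$. Let $P$ consist of $6p-1$ others. For $j\in Q$, let $L_j$ be a form on $V$ with $L_j(y)=y_j$ on $\mathcal Y$. Let $t$ be $y^1_T$ with one coordinate in $P$ reversed. Let $f$ be the multiple of $\langle z_d-L_d:d\in P\rangle$ for which $f(t)=1$. Thus $f(z)=0$ exactly when $z_d=L_d(z)$ for all $d\in P$.

Apply Lemma 3.2 on $X\cup T$, with $s=3p$, to

$$Z=\{(y_X,y_T),\ (u,y_T),\ (-u,y_T):y\in\mathcal Y\}.$$

This gives forms $N_d$ for $d\in P$. For $d\in V$ put $N_d=z_d$.

*The flag $G=G_0\cup\{j_0\}$.* Let $G_0$ consist of $p$ neurons of $Q\setminus T$ whose columns span those of $Q\setminus T$, and let $j_0$ be one more. For $j\in Q\setminus T$, let $M_j$ be a form on $G_0$ with $M_j(y)=y_j$ on $\mathcal Y$. Let $g$ be $y^1_G$ with coordinate $j_0$ reversed, and put

$$m=(z_{j_0}-M_{j_0})/(2g_{j_0}),\qquad h=m+\lambda .$$

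Then $m(g)=1$, and $m$, $h$ and $f$ all vanish on $\mathcal Y$. Call a state *flagged* if $z_G=\pm g$. No member of $\mathcal Y$ is flagged.

*The registers.* Name the remaining $4p$ neurons $a_\mu^+,a_\mu^-,b_\mu^+,b_\mu^-$, for $1\le\mu\le p$. For each neuron $i$ define

$$\alpha_i=\tfrac12\sum_\mu y^\mu_i\,(z_{a^+_\mu}+z_{a^-_\mu}),\qquad \beta_i=\tfrac12\sum_\mu y^\mu_i\,(z_{b^+_\mu}+z_{b^-_\mu}).$$

The rows are given in Table 1. All of them can be computed in polynomial time.

| Neuron | Row |
|---|---|
| $i\in X$ | $\langle\,(p+1)z_i+u_i(g\cdot z_G),\ \ u_ih,\ \ u_if,\ \ \beta_i\,\rangle$ |
| $j\in G$ | $\langle\,-g_jh,\ \ -g_jf,\ \ L_j\,\rangle$ |
| $d\in T$ | $\langle\,t_dh,\ \ N_d-N_d(u,t)f,\ \ \alpha_d\,\rangle$ |
| $a=a_\mu^\pm$ | $\langle\,M_a-M_a(g)m,\ \ y^\mu_X\cdot z_X\pm\theta m\,\rangle$ |
| $b=b_\mu^\pm$ | $\langle\,M_b-M_b(g)m,\ \ z_{a_\mu^\pm}\,\rangle$ |

Table 1: The net of Lemma 4.1

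Notes:

(i) At an unflagged state $|g\cdot z_G|<p+1$, so $X$ holds. If $z_G=\sigma g$ with $\sigma=\pm1$, the first form of $i\in X$ equals $(p+1)(z_i+\sigma u_i)$.

(ii) At a flagged state, the first form of every register neuron is zero.

### 4.2 The trajectories

Suppose first that the state agrees with $y\in\mathcal Y$ on $X\cup G\cup T$. It is unflagged and $h=f=0$. So $X$ and $T$ hold, each $j\in G$ takes the value $L_j(y)=y_j$, and each register neuron $j$ takes the value $M_j(y)=y_j$. The next state is $y$. In particular, $y$ is a fixed point.

Now let $d(z_X,y_X)\le k$, so that $|\lambda(z)|<1$.

*Case 1: $z_G=\sigma g$ with $\sigma=\pm1$.* We follow four steps.

1. Here $h=\sigma+\lambda(z)$ has sign $\sigma$. So $(X,G,T)$ becomes $(\sigma u,-\sigma g,\sigma t)$. The neurons $a^\pm_\mu$ receive the signs of $y^\mu_X\cdot z_X\pm\theta\sigma$. Their average is $1$ if $y=y^\mu$, is $-1$ if $y=-y^\mu$, and is $0$ otherwise. Hence the new state has $\alpha_i=y_i$ for all $i$.

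2. Now $h=0$ and $f=\sigma$. The first two forms of $X$ vanish, and the third keeps $X$ at $\sigma u$. The second form of $G$ keeps it at $-\sigma g$. For $d\in T$ the second form is $\sigma N_d(u,t)-N_d(u,t)\sigma=0$, so $d$ takes the value $\alpha_d=y_d$. Each $b^\pm_\mu$ copies $a^\pm_\mu$, so the new state has $\beta_i=y_i$ for all $i$.

3. Now $h=f=0$. The first three forms of $X$ vanish, so $X$ becomes $y_X$. The flag becomes $y_G$. The detector holds because $(\sigma u,y_T)\in Z$.

4. The state agrees with $y$ on $X\cup G\cup T$, and it moves to $y$.

*Case 2: $z$ is unflagged, and $h(z)\neq0$ or $f(z)\ne0$.* Then $X$ holds and $G$ becomes $\pm g$. Case 1 applies next, so five steps suffice.

*Case 3: $z$ is unflagged and $h(z)=f(z)=0$.* Again $X$ holds, and $T$ follows the forms $N_d$.

If $(z_X,z_T)\notin Z$, then $V$ holds and some neuron of $P$ changes. The new state has $f\ne0$, so Case 1 or Case 2 applies, and six steps suffice.

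If $(z_X,z_T)\in Z$, then $z_X\ne\pm u$ because $|\lambda(z)|<1$. So $z$ agrees on $X\cup T$ with a member of $\mathcal Y$, and this member must be $y$. Then $T$ holds, $G$ becomes $y_G$, and one more step gives $y$.

This proves Lemma 4.1. ∎

### 4.3 Choosing the workspace

We want $Q$ to carry only a small share of the distance between any two patterns. The next lemma is a version of the Kashin–Tzafriri selection theorem, made constructive by Youssef [16] with the barrier method of Batson, Spielman and Srivastava [2]. We include the argument to fix the constant.

LEMMA 4.2. *If $n\ge32p$, one can find in polynomial time a set $Q$ of $12p$ neurons such that $d(y_Q,y'_Q)<(32p/n)\,d(y,y')$ for all distinct $y,y'\in\mathcal Y$.*

*Proof.* All operators act on the span $\mathcal L$ of $\mathcal Y$. Let $v_j$ be the orthogonal projection of the $j$-th unit vector onto $\mathcal L$. These vectors are rational, $\sum_jv_jv_j^T=I$, and $v_j\cdot w=w_j$ for $w\in\mathcal L$. Put $n'=n-12p$ and $\eta=4/(3n')$.

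We grow $Q$ from the empty set. With $S=\sum_{j\in Q}v_jv_j^T$, we maintain a number $b$ such that

$$S\prec bI,\qquad \Phi=\mathrm{tr}\,(bI-S)^{-1}\le n'/4 .$$

Initially $b=4p/n'$. Suppose $|Q|<12p$. Put $\Gamma=((b+\eta)I-S)^{-1}$ and $\Delta=\Phi-\mathrm{tr}\,\Gamma$. Comparing eigenvalues gives $\Delta\ge\eta\,\mathrm{tr}\,\Gamma^2$. Therefore

$$\sum_{j=1}^n\left(\frac{v_j^T\Gamma^2v_j}{\Delta}+v_j^T\Gamma v_j\right)\le\frac1\eta+\Phi\le n'.$$

More than $n'$ indices lie outside $Q$, so the term of some $j\notin Q$ is less than $1$. Add this $j$ to $Q$ and raise $b$ by $\eta$. The first condition persists because $v_j^T\Gamma v_j<1$. By the Sherman–Morrison formula, the new trace is

$$\mathrm{tr}\,\Gamma+\frac{v_j^T\Gamma^2v_j}{1-v_j^T\Gamma v_j}\le\mathrm{tr}\,\Gamma+\Delta=\Phi .$$

At the end $b=20p/n'\le32p/n$. Apply $w^TSw<b\|w\|^2$ to $w=y-y'$. ∎

The complete algorithm is as follows.

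0. Compute $R_1$ and a net attaining it, by Theorem 2.1 of [4].

1. Set $k=\max\{\rho-6p,\ \lfloor(1-32p/n)D/2\rfloor\}$. If $k\le R_1$, return the net of step 0.

2. Choose $Q$ by Lemma 4.2 if $n\ge32p$, and arbitrarily otherwise. Return the net of Lemma 4.1.

In step 2 we have $k\ge1$. This forces $n>24p$, so $|X|\ge2p$. The least distance on $X$ between members of $\mathcal Y$ is at least $D-12p$, and it is greater than $(1-32p/n)D$. Hence it exceeds $2k$, as Lemma 4.1 requires. Finally, if $D\le n/(32p)$ then $(1-32p/n)D\ge D-1$, so $k=\rho$. We have proved the following.

THEOREM 4.1. *For arbitrary bipolar patterns, one can construct in deterministic polynomial time an integer weight matrix whose six-step radius is at least*

$$\max\left\{R_1,\ \ \rho-6p,\ \ \left\lfloor\Big(1-\frac{32p}{n}\Big)\frac D2\right\rfloor\right\}.$$

*In particular, its radius is at least $R-6p$. If $D\le n/(32p)$, its radius equals $R=\rho$.*

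## 5 Optimal loading when the patterns are few.

The loss in Theorem 4.1 arises because the workspace is overwritten before distances are measured. We now measure them on all $n$ neurons, in the same step in which the net leaves the balls.

Let $n\ge c_0p^9$ and $k=\rho$. By Theorem 4.1 we may assume $D>n/(32p)$. A *ball state* is a state within distance $k$ of some $y\in\mathcal Y$. This $y$ is unique, and we call it the *label* of the state. In this section $\theta=n-2k-1$. For a ball state $z$ and $y\in\mathcal Y$, we have $y\cdot z>\theta$ if $y$ is the label, and $y\cdot z<\theta$ otherwise.

We divide the neurons afresh into five blocks $K,B,E,A,X$.

- Let $K_0$ index a basis of the columns in which every column has coefficients in $[-2,2]$. This is an approximate barycentric spanner [1]. To find it, exchange a column into the basis whenever it has a larger coefficient. Each exchange more than doubles a nonzero integer determinant that is at most $p^{p/2}$ in absolute value. Renumber so that $1\in K_0$. Let $L_j$ now be the form on $K_0$ with $L_j(y)=y_j$ on $\mathcal Y$. It satisfies $|L_j|\le2p$ on the cube.
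- Let $B$ consist of $100p$ neurons outside $K_0$. It includes a set $B_0$ of $p$ neurons whose columns span all columns outside $K_0$.
- Let $U$ be the complement of $K_0\cup B$. From $U$ we will choose disjoint sets $K_1$, $E$ and $A$, of sizes $10p$, $O(p^7)$ and $3|E|$. Put $K=K_0\cup K_1$, and let $X$ be the rest of $U$.

Write $q=n-|X|$, so that $100p\le q=O(p^7)$. We have $k\ge n/(64p)-1$ and $2k<n/2$. A large enough $c_0$ therefore ensures

$$q\le|U|/4,\qquad k\ge3pq,\qquad 2k<|X|-p. \tag{5.1}$$

### 5.1 Tests that need no flag

In Table 1 a register neuron measures distance when its first form vanishes, and the flag made this happen. We now choose first forms so that enough of them vanish at every state. Call a form $H$ on $K$ *admissible* for a neuron $d$ if $y_dH(y)\ge0$ for all $y\in\mathcal Y$, with equality for at most one pair $\pm y$.

LEMMA 5.1. *In randomized polynomial time one can choose $K_1$, $E$, and for each $e\in E$ a vector $y(e)\in\mathcal Y$ and an integer form $H_e$ admissible for $e$, so that the following holds with probability at least $0.999$. For every bipolar $z$ and every $y\in\mathcal Y$, some $e\in E$ has $y(e)=y$ and $H_e(z)=0$.*

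*Proof.* By symmetry we consider only states and patterns with first coordinate $1$. Constant terms then stand for multiples of $z_1$. Put $\eta=1/(8p)$, and call $j$ *high* for $z$ if $|L_j(z)|>1+\eta$. In each of two situations we construct a form that is admissible for $d$ and vanishes at $z$.

*(a) Some $j\in K_1$ is high for $z$.* The form $\varphi=z_j-L_j$ vanishes on $\mathcal Y$, and $\eta<|\varphi(z)|\le3p$. Let $r$ be a multiple of $1/(6p)$ nearest to $L_d(z)/\varphi(z)$. Then $|r|\le16p^2+1$ and $|L_d(z)-r\varphi(z)|\le1/4$.

Round the at most $p+1$ coefficients of $L_d-r\varphi$ to multiples of $1/(4p)$, and call the result $\tilde L$. Rounding changes values on the cube by at most $1/4$. So $c=\tilde L(z)$ satisfies $|c|\le1/2$. The form $H=\tilde L-c$ vanishes at $z$ and has $y_dH(y)\ge1/4$ at every pattern. There are $O(p\cdot p^3\cdot p)$ possible triples $(j,r,c)$.

*(b) The neuron $d$ is not high for $z$.* Round the coefficients of $L_d$ to multiples of $1/(4p^2)$, and call the result $\tilde L$. Values change by at most $\eta$, so $c=\tilde L(z)$ satisfies $|c|\le1+2\eta$. Let $s=1$ if $c\ge0$, and $s=-1$ otherwise.

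Let $\pi$ be the shortest prefix of $z_{K_0}$ that is not a prefix of any $y_{K_0}$. If there is none, let $\pi=z_{K_0}$. Let $\nu$ be the affine function that counts disagreements with $\pi$. Its values lie in $[0,p]$. The form

$$H=2p(\tilde L-c)+s\nu$$

vanishes at $z$. At a pattern $y$ there are three possibilities.

- If $y_d=-s$, then $sH(y)\le2p(-1+\eta)+p<0$.
- If $y_d=s$ and $y_{K_0}\ne z_{K_0}$, then $\nu(y)\ge1$, so $sH(y)\ge1-6p\eta>0$.
- If $y_{K_0}=z_{K_0}$, then $H(y)=0$. This happens for at most one $y$, because $y_{K_0}$ determines $y$.

So $H$ is admissible. Each possible $\pi$ is either some $y_{K_0}$, or a prefix of one with its last bit reversed. Hence there are $O(p^2\cdot p^2)$ possible pairs $(\pi,c)$.

Now choose $K_1$ uniformly at random. Being high depends only on $z_{K_0}$. So, except with probability $2^p2^{-10p}$, the set $K_1$ contains a high neuron for every $z$ for which at least half of $U$ is high. Assume this event.

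For each $d\in U\setminus K_1$, list the $O(p^5)$ forms given by all the parameter values in (a) and (b). Discard those that are not admissible, and clear denominators. The list is nonempty, since (b) applies when $z$ is a pattern.

Draw the neurons $e$ of $E$ uniformly without replacement from $U\setminus K_1$. For each, draw $H_e$ uniformly from its list and $y(e)$ uniformly from $\mathcal Y$. Fix $z_K$ and $y$. Whatever the earlier draws were, (5.1) shows that (a) or (b) applies to the next neuron with probability at least $1/4$. That draw therefore has $H_e(z)=0$ and $y(e)=y$ with probability $\Omega(p^{-6})$. There are at most $2p\,2^{11p}$ pairs $(z_K,y)$, so $O(p^7)$ draws suffice by the union bound. ∎

Neuron $e\in E$ receives the row $\langle H_e,\ \epsilon_e(y(e)\cdot z-\theta z_1)\rangle$, where $\epsilon_e=\pm1$. At a ball state $z$ with $H_e(z)=0$,

$$e\text{ moves to }\epsilon_ez_1\iff\text{the label of } z\text{ is }z_1\,y(e). \tag{5.2}$$

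If $H_e$ vanishes on a pair $\pm y$, choose $\epsilon_e$ so that $e$ takes the value $y_e$ at $y$. Otherwise choose it arbitrarily. Admissibility and (5.2) then give

$$e\text{ moves to }y_e\text{ from every ball state with label }y\text{ and }z_K=y_K. \tag{5.3}$$

### 5.2 Control states

Choose $A$ arbitrarily among the remaining neurons of $U$. This fixes $X$, and Lemma 3.3 supplies $u$ and $\lambda$. For each index $s\in\{1,2\}\cup\mathcal Y$, draw an independent uniform word $w^{(s)}\in\{-1,1\}^B$. The *control states* on $X\cup B$ are

$$x^{(1)}=(u,w^{(1)}),\qquad x^{(2)}=(u,w^{(2)}),\qquad x^{(y)}=(-u,w^{(y)})\quad(y\in\mathcal Y).$$

The next lemma is a simple variant of Odlyzko's theorem on spans of random sign vectors [12], recently sharpened in [15]. Its proof uses the conditioning argument of [8].

LEMMA 5.2. *Except with probability $e^{-7p}$, the following holds. If $v\in\mathrm{span}(\mathcal Y_B)$ and $v+\sum_s\xi_sw^{(s)}$ is bipolar, then $\xi$ is zero or a signed coordinate vector.*

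*Proof.* Call $(v,\xi)$ bad if $\xi$ is of neither kind. For a fixed bad pair, each coordinate of the sum lies in $\{-1,1\}$ with probability at most $3/4$. Indeed, if $\xi$ has one nonzero entry, the two possible values are distinct and do not differ by $2$. If it has two or more, then varying two of the corresponding signs produces at least three distinct values.

The pair $(v,\xi)$ has at most $3p+2\le4p$ free parameters. Suppose a bad pair gives a bipolar vector. Among the resulting $100p$ linear equations, some $4p$ imply all the others. For each choice of $4p$ coordinates and of signs on them, reveal the words on those coordinates, and fix a bad solution of those equations if one exists. The other $96p$ coordinates are independent of this solution. The failure probability is therefore at most

$$\binom{100p}{4p}2^{4p}(3/4)^{96p}\le(50e)^{4p}(3/4)^{96p}<e^{-7p}.\qquad∎$$

Assume the conclusion of the lemma. The control states are then linearly independent modulo $\mathrm{span}(\mathcal Y_{X\cup B})$. Otherwise, adding a small multiple of a dependency to $y^1_B$ would contradict the lemma. So there are forms $\gamma_s$ on $X\cup B$ that vanish on $\mathcal Y$, equal $1$ at $x^{(s)}$, and vanish at the other control states.

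Take linear equations that define the span of $\mathcal Y_{X\cup B}$ together with the control states. Let $f$ now be their combination by Lemma 3.1. For a ball state $z$,

$$f(z)=0\iff z_{X\cup B}\in\mathrm{span}(\mathcal Y_{X\cup B}). \tag{5.4}$$

To see this, suppose $f(z)=0$. By Lemma 5.2, the vector $(\gamma_s(z))_s$ is zero or a signed coordinate vector. The second alternative gives $|\lambda(z)|=1$, which is impossible at a ball state. The converse is immediate.

Ball states with $f=0$ need two further preparations. First, apply Lemma 3.2 on $X\cup B\cup K$, with $Z$ the restriction of $\mathcal Y$ and $P=B\setminus B_0$. This gives forms $N_d$. For $d\in B_0$ put $N_d=z_d$.

Second, assign each neuron of $X$ independently and uniformly to one of the sets $X_1,\dots,X_p$. We require the following property.

(5.5) *If a bipolar vector in $\mathrm{span}(\mathcal Y_X)$ disagrees with $y=\pm y^\mu$ in at least $k-q$ positions of $X$, then at least $q$ of these positions lie in $X_\mu$.*

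By (5.1), the expected number of these positions in $X_\mu$ is at least $2q$. The span contains at most $2^p$ bipolar vectors. By Chernoff's bound, (5.5) fails with probability at most $2p\,2^pe^{-q/4}$.

Altogether, the conclusions of Lemmas 5.1 and 5.2 and property (5.5) hold with probability at least $0.99$. We assume them from now on.

### 5.3 The net and its trajectories

Name the neurons of $A$ as $a(e,\tau)$, for $e\in E$ and $\tau\in\{-1,0,1\}$. For $a\in A$, let $M_a$ be a form on $B_0$ with $M_a(y)=y_a$ on $\mathcal Y$. Define

$$\omega_i=\sum_{y\in\mathcal Y}y_i\gamma_y,\qquad \delta_d=\sum_{e\in E}\ \sum_{\tau=\pm1}w_d^{(\tau y(e))}\,\big(z_{a(e,\tau)}-z_{a(e,0)}\big)\quad(d\in B).$$

Let $\mathbf 1$ be the all-ones vector on $K$. The rows are given in Table 2, and all can be computed in polynomial time.

| Neuron | Row |
|---|---|
| $i\in X_\mu$ | $\langle\,u_if,\ \ u_i(\gamma_1-\gamma_2)+\omega_i,\ \ \theta z_i+y^\mu_i(y^\mu\cdot z)\,\rangle$ |
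| $d\in B$ | $\langle\,w^{(1)}_df,\ \ w^{(2)}_d\gamma_1+\omega_d,\ \ N_d-N_d(x^{(2)},\mathbf 1)\gamma_2,\ \ \delta_d\,\rangle$ |
| $j\in K$ | $\langle\,z_j+\lambda,\ \ \gamma_1+\gamma_2+\omega_j\,\rangle$ |
| $e\in E$ | $\langle\,H_e,\ \ \epsilon_e(y(e)\cdot z-\theta z_1)\,\rangle$ |
| $a=a(e,\tau)$ | $\langle\,M_a-M_a(x^{(1)})\lambda,\ \ 4H_e+\tau(z_1+\epsilon_ez_e)-\lambda\,\rangle$ |

Table 2: The net of Theorem 5.1

Notes:

(i) At a ball state $|\lambda|<1$, so $K$ holds.

(ii) At a ball state with $f=0$, all the $\gamma_s$ vanish by (5.4). So $B$ follows the forms $N_d$, and $X$ follows its third forms. If the label is $y=\pm y^\mu$, then $X_\mu$ is set to $y$ and the rest of $X$ holds.

Suppose first that the state agrees with $y\in\mathcal Y$ on $X\cup B\cup K$. Since $q\le k$, it is a ball state with label $y$. By the notes, $X$, $B$ and $K$ hold. The block $E$ becomes $y_E$ by (5.3), and $A$ becomes $y_A$ by its first forms. So the next state is $y$, and $y$ is a fixed point.

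Now let $z$ be any ball state, with label $y$.

*Case 1: $f(z)\ne0$.* The update commutes with negation, so we may assume $f(z)>0$. We follow five steps.

1. The block $X\cup B$ moves to $x^{(1)}$, the block $K$ holds, and $E$ responds to $z$ as in (5.2).

2. Now $f=0$ and $\lambda=\gamma_1=1$. So $X\cup B$ moves to $x^{(2)}$, and $K$ moves to $\mathbf 1$.

   The first forms of $A$ vanish. Its second forms read the original $z_K$ and the responses of $E$. If $H_e(z)\ne0$, then $|4H_e(z)|\ge4$, while the other terms total at most $3$ in absolute value. So the three neurons $a(e,\cdot)$ agree. If $H_e(z)=0$, then $a(e,0)$ becomes $-1$. For $\tau=\pm1$, by (5.2), the neuron $a(e,\tau)$ then becomes $1$ exactly when $z_1=\tau$ and $y=\tau y(e)$.

   So in the new state every nonzero term of $\delta_d$ equals $2w^{(y)}_d$. There is at least one such term, because Lemma 5.1 gives an $e$ with $H_e(z)=0$ and $y(e)=z_1y$.

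3. Now $f=0$ and $\lambda=\gamma_2=1$. The block $X$ moves to $-u$, and $K$ stays at $\mathbf 1$. The first three forms of $B$ vanish, so $B$ follows the $\delta_d$ and moves to $w^{(y)}$.

4. At $x^{(y)}$ we have $f=0$, $\lambda=-1$, $\gamma_1=\gamma_2=0$ and $\omega_i=y_i$. The first forms of $X$, $B$ and $K$ vanish, and the second forms set these blocks to $y$.

5. The state agrees with $y$ on $X\cup B\cup K$, and it moves to $y$.

*Case 2: $f(z)=0$.* If $z$ agrees with a member of $\mathcal Y$ on $X\cup B\cup K$, then that member is its label and one step suffices. Suppose it does not.

By note (ii), (5.4) and (5.5), at most $k-q$ errors remain in $X$ after one step. Only $q$ neurons lie outside $X$, so the new state is a ball state with the same label. In that step $B_0$ holds and some neuron of $B\setminus B_0$ changes. A vector in $\mathrm{span}(\mathcal Y_B)$ is determined by its restriction to $B_0$, so the new state of $B$ lies outside this span. By (5.4), Case 1 now applies, and six steps suffice in all.

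The net therefore has six-step radius $\rho$, which matches the upper bound on $R$. Since the random choices succeed with positive probability, such a net always exists.

THEOREM 5.1. *There is an absolute constant $c_0$ such that every set of $p$ bipolar patterns with $n\ge c_0p^9$ satisfies*

$$R=R_6=\lfloor(D-1)/2\rfloor .$$

*For such patterns, a randomized polynomial time algorithm returns an integer weight matrix that attains this optimum with probability at least $0.99$.*

## 6 Neural Implementation.

Both constructions give ordinary nets on the original $n$ neurons. Recall needs no controller and no initialization beyond the input itself. The weights have polynomially many bits, but they may be exponentially large, and the proofs rely on synchronous updates and asymmetric weights. The linear program of [4] can impose symmetry, and our constructions cannot.

Three questions remain open. The first is to find the exact optimum when $n<c_0p^9$ and $D>n/(32p)$. There we have only the bounds of Theorem 4.1, and for $n\le24p$ they give nothing beyond $R_1$. The second is to remove the randomness from Theorem 5.1, whose random choices we do not know how to verify in polynomial time. The third is to obtain comparable radii with symmetric weights of moderate size.
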